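# Dangling Sets Do Not Localize: The Bottom of the Laplacian Spectrum in Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse random graph contains linearly many small trees attached by a single edge. They give the normalized Laplacian linearly many small eigenvalues, whose eigenvectors are commonly pictured as sitting on the trees. We prove that in a large graph almost none of them do. In the giant component of a sparse inhomogeneous graph, all but a fraction $e^{-\log^2 E}$ of the eigenvectors with eigenvalue below a small level $E$ have vanishing maximum entry. Up to $o(N)$ eigenvectors, the only exceptions come from exact cancellations on small sets.

This follows from a complete determination of the spectral type near zero on the limiting multitype Galton–Watson tree. There is no singular continuous spectrum and no Anderson localization: the spectrum is purely absolutely continuous once the finitely supported eigenvectors are removed. The result includes the Erdős–Rényi graph at every mean degree $d>1$.

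## 1 Introduction

Zhang and Rohe [19] trace the failures of unregularized spectral clustering to *dangling sets*, which are trees joined to the rest of the graph by one edge. They prove that a sparse graph on $N$ nodes has $\Theta(N)$ dangling sets of each fixed size $g$, and hence $\Theta(N)$ Laplacian eigenvalues below $(g-1)^{-1}$. They then assert informally that the corresponding eigenvectors are localized. If so, one could hope to recognize the noise eigenvectors by their large entries and discard them.

This paper settles that question for the following graphs.

**Definition 1.1.** Fix $b>1$. A **sparse inhomogeneous graph** has $N$ nodes and independent edges whose probabilities satisfy
$$\frac1{bN}\le p_{ij}\le \frac bN\quad(i\ne j),\qquad \sum_j p_{ij}\ge 1+\frac1b .$$

This class contains the model of [19] when every node is peripheral. It also contains all supercritical Erdős–Rényi graphs of fixed mean degree, and all bounded-degree blockmodels with positive connection rates and expected degrees above one.

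The answer is the opposite of the usual picture. The modes of distant dangling sets resonate with each other and mix into extended states.

The closest earlier work concerns trees. Aizenman and Warzel [1] discovered resonant delocalization for the Anderson model on regular trees, and showed that it is governed by the $\ell^1$ growth of the Green function. That mechanism is the starting point here. Their proof needs a random potential with a bounded density, whereas a graph has only discrete randomness.

For adjacency operators of Galton–Watson trees, Keller [11] and Arras and Bordenave [3] obtain purely absolutely continuous spectrum for leafless trees with concentrated degrees. When there are leaves, [3] gives an absolutely continuous part at large mean degree and does not determine the singular part. The averaged spectral measure is studied in [5, 6, 15], but its regularity does not decide localization. Indeed, an infinite percolation cluster on a regular tree can have no absolutely continuous spectrum [4]. For the combinatorial Laplacian, Heydenreich, Müller and Terveer [10] prove a Lifshitz tail at zero. None of these results excludes localized eigenvectors on an interval of energies for trees with leaves.

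The proof has five steps.

1. The expected total transmission from a node to all nodes at a given distance is bounded, at every energy (Proposition 4.4).
2. At small positive energy, the flux of every solution grows exponentially through a good subtree. This remains true after a few prescribed branches are discarded (Proposition 4.3).
3. A Green function entry of size $M$ in a good region therefore creates total transmission $M^s$ with $s>1$. Such entries must be rare (Proposition 4.5).
4. Hence the singular spectral subspace vanishes on a set of edges that cuts the tree into finite pieces (Theorem 3.2).
5. Local convergence carries the conclusion to finite graphs (Theorem 3.1).

Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Notation

**Graph notation.** Write $A$ for the adjacency operator, $d_x$ for the degrees, $D=\mathrm{diag}(d_x)$, and $L=I-D^{-1/2}AD^{-1/2}$. The spectral measure of $L$ at $\delta_x$ is $\mu_x$, and $\mu_x^{\rm sing}$ is its singular part.

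**Tree notation.** Let $\kappa:[0,1]^2\to[1/b,b]$ be symmetric and measurable, with $\int\kappa(x,y)\,dy\ge1+1/b$ for all $x$. The random tree $T$ has a root $o$ of uniform type. The children of a node of type $x$ form a Poisson process of intensity $\kappa(x,y)\,dy$.

The parent of $v$ is $v^-$, and $T_v$ consists of $v$ and its descendants. We regard $T_v$ as *planted*, meaning that the edge to $v^-$ counts in $d_v$. A property of $v$ means a property of $T_v$. We plant $T$ by adding a node $o^-$. The law of the planted $T$ conditioned to be infinite is $\mathbb P_\infty$.

Two standard facts are used.

- The unplanted $T$ is unimodular [2]. It obeys the mass transport principle $\mathbb E\sum_x f(T,o,x)=\mathbb E\sum_x f(T,x,o)$. In particular, a property that holds almost surely at the root holds almost surely at every node.
- By the Mecke formula, summing over the children of a node is equivalent in expectation, within a factor $b$, to grafting an independent copy of $T$ onto that node.

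**Green function notation.** For $\operatorname{Im}z>0$ with $|1-z|\le1$, put
$$H=(1-z)D-A,\qquad G=H^{-1}=D^{-1/2}(L-z)^{-1}D^{-1/2}.$$
The symbol $G$ always refers to the unplanted tree. Let $w_v$ be the $(v,v)$ entry of the inverse of $H$ restricted to $T_v$. Then $\operatorname{Im}w_v>0$, and the resolvent identity gives
$$\frac1{w_v}=(1-z)d_v-\sum_{u^-=v}w_u,\qquad G_{vy}=w_vG_{v^-y}\ \ (y\notin T_v),\qquad G_{vv}=w_v+w_v^2G_{v^-v^-}.\tag{2.1}$$
At the unplanted root, the first formula gives $1/G_{oo}$.

The *decaying solution* on $T_v$ is defined up to a scalar by $\psi(u)=w_u\psi(u^-)$ for $u\in T_v$. It satisfies $H\psi=0$ on $T_v$ and $\sum d_u|\psi(u)|^2<\infty$. Put
$$|\psi|_u^2=|\psi(u^-)|^2+|\psi(u)|^2,\qquad Y_u=\frac{\operatorname{Im}w_u}{1+|w_u|^2}.$$
By (2.1), $\operatorname{Im}w_v\ge|w_v|^2\sum_{u^-=v}\operatorname{Im}w_u$. Iterating, every set $U\subset T_v$ of pairwise incomparable nodes satisfies
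$$\sum_{u\in U}|\psi|_u^2\,Y_u\le|\psi|_v^2\,Y_v.\tag{2.2}$$

## 3 Almost all eigenvectors with small eigenvalues are delocalized.

Put $\beta(E)=e^{-\log^2E}$, which tends to zero faster than any power of $E$. Both theorems below hold with a constant $E_0>0$ that depends only on $b$.

### 3.1 Large entries are rare in a finite graph.

**Theorem 3.1.** Fix $0<E\le E_0$, $t>0$, and any sequence $\ell_N\to\infty$. Let $L$ be the normalized Laplacian of the largest component of a sparse inhomogeneous graph, and let $Q$ be its number of eigenvalues in $[0,E]$. With probability tending to one, $Q\ge c(b,E)N$ for a constant $c(b,E)>0$, and the following hold.

1. In every orthonormal eigenbasis, at least $(1-\beta(E))Q$ of these $Q$ eigenvectors satisfy $\|v\|_\infty\le t$.
2. In some orthonormal eigenbasis, all but $tN$ of them either satisfy $\|v\|_\infty\le t$ or are linear combinations of eigenvectors supported on at most $\ell_N$ nodes.

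The second class cannot be omitted. If two identical dangling sets hang from one node, the difference of their lowest modes is an exact eigenvector. Such eigenvectors are classical [8], and there are linearly many of them. The theorem says that exact cancellation is the only source of linearly many localized eigenvectors, and that it accounts for a very small share of the low spectrum.

### 3.2 The singular spectrum of the limiting tree is finitely supported.

Put $\bar\mu=\mathbb E[\mu_o;|T|=\infty]$ and $\bar\mu^{\rm sing}=\mathbb E[\mu_o^{\rm sing};|T|=\infty]$.

**Theorem 3.2.** The following hold for the normalized Laplacian of $T$.

1. Almost surely there is no singular continuous spectrum in $[0,E_0]$, and every eigenspace there is spanned by finitely supported eigenvectors.
2. Almost surely on $\{|T|=\infty\}$, the absolutely continuous spectrum contains $[0,E_0]$.
3. For $0<E\le E_0$, we have $\bar\mu([0,E])\ge c'(b,E)>0$ and
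$$\bar\mu^{\rm sing}([0,E])\le\tfrac12\beta(E)\,\bar\mu([0,E]).$$

Part 1 excludes no energies, and this is essential. The small eigenvalues might concentrate on a Lebesgue-null set, so a statement for almost every energy would not give Theorem 3.1.

## 4 Growing flux makes sharp resonances rare.

### 4.1 Most infinite subtrees are good.

In an infinite planted tree, the *backbone* consists of the nodes $v$ with $T_v$ infinite. A *fork* is a node with at least two backbone children.

A *segment* starts at $o$ or at a backbone child of a fork. It follows the backbone down to and including the first fork, and it includes the finite trees hanging from this path. Its *volume* is the sum of its degrees. The segments form a tree in which every segment has at least two children.

The *$n$-block* consists of generations $1,\dots,n$ of segments. The forks of generation $n$ are its *bottom forks*, and their backbone children are its *exits*. A *line* is a descending chain of segments in the block.

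**Definition 4.1.** An $n$-block is **nice** if, for every $m$, each connected set of $m$ of its segments containing the top one has volume at most $K(m+n)$. An infinite planted tree is **good** if its $n$-block is nice and at most one exit is not good.

Recursive definitions of this kind mean the decreasing limit obtained by starting from all infinite trees. Every line of a nice block has volume at most $2Kn$.

**Lemma 4.2.** There are constants $C_0\ge e$, $K$ and $c_1>0$, depending only on $b$, such that the following hold under $\mathbb P_\infty$ for all large $n$.

(a) Suppose a property has probability $q$. Then some backbone node or exit of the $n$-block has it with probability at most $C_0^nq$. Two distinct exits have it with probability at most $C_0^nq^2$.

(b) The block fails to be nice with probability at most $C_0^{-10n}$. The tree fails to be good with probability at most $2C_0^{-10n}$.

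(c) Almost surely, every infinite descending path contains a good node.

(d) Let $x,y$ be backbone nodes of a nice block with at least $n/3$ forks strictly between them. Simple random walk from $y$, stopped at $o^-$ and at the bottom forks, visits $x$ with probability at most $e^{-c_1n}$.

### 4.2 Flux grows across a nice block.

From now on, $\varepsilon>0$ is small in terms of $b$, and
$$n=2\lceil\log^2\varepsilon\rceil,\qquad V=2Kn,\qquad\theta=\sqrt\varepsilon .$$
We take $\varepsilon\le\operatorname{Re}z\le3\varepsilon$ and $0<\operatorname{Im}z\le\eta_0$, where $\eta_0\le\varepsilon^2$ is small in terms of $b$ and $\varepsilon$. Goodness depends on $\varepsilon$ but not on $z$.

Write $\nabla\psi(v)=\psi(v)-\psi(v^-)$, and define the *flux*
$$F_v(\psi)=\max\big\{|\nabla\psi(v)|,\ |\nabla\psi(v)+\theta\psi(v^-)|\big\}.$$
It satisfies
$$\tfrac\theta5\big(|\psi(v^-)|+|\psi(v)|\big)\le F_v(\psi)\le2\big(|\psi(v^-)|+|\psi(v)|\big).\tag{4.1}$$

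**Proposition 4.3.** Let $X$ be a set of at most three exits of a nice $n$-block. Every function $\psi$ satisfies
$$\Big(1+\frac\varepsilon4\Big)F_o(\psi)\le\sum_{\text{exits }u\notin X}F_u(\psi)+3\sum_{v\in\text{block}}|H\psi(v)|.$$

Flux is conserved at energy zero, and a positive energy makes it grow. The freedom to discard $X$ lets us avoid large dangling sets, which may be exactly resonant and absorb the flux.

### 4.3 Bounded transmission limits the size of the Green function.

For $x\ne y$, define the *transmission*
$$\mathcal T(x,y)=\frac{|G_{xy}|^2}{(1+|G_{xx}|+|G_{xy}|+|G_{yy}|)^4}.$$

**Proposition 4.4.** For every $\ell\ge1$,
$$\mathbb E\sum_{\mathrm{dist}(o,a)=\ell}\mathcal T(o,a)\le4b.$$

Propositions 4.3 and 4.4 combine to give the main estimate.

**Proposition 4.5.** There is $r=r(b,\varepsilon)>1$ such that, for every $\Delta$,
$$\sup_z\ \mathbb E\Big[\mathbf 1\{d_o\le\Delta\}\max_{v\text{ a good child of }o}\big(|G_{oo}|^r+|G_{vv}|^r\big)\Big]<\infty,$$
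where an empty maximum is zero.

Some restriction to good nodes is necessary, because finitely supported eigenvectors make the unrestricted moment diverge.

## 5 Discussion

The theorems of [19] show that dangling sets flood the bottom of the spectrum. The results here show that a fixed threshold on eigenvector entries does not remove this noise. Even in a graph with no communities, almost all of the low eigenvectors eventually pass such a test. This strengthens the case for regularizing the operator before computing eigenvectors.

The results have three limitations. First, they are asymptotic at a fixed level $E$. They say nothing about the $o(N)$ smallest eigenvalues, including $\lambda_2$, so they do not conflict with the localized leading eigenvectors observed in [19]. Second, delocalization here means a vanishing maximum entry, with no rate. Third, the model has no core of diverging degree.

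## 6 Appendix

### 6.1 Proof of Theorem 3.1

We deduce the theorem from Theorem 3.2. By compactness [13], it suffices to treat subsequences along which the matrices $(Np_{ij})$ converge in the cut metric. The limit $\kappa$ satisfies the bounds of Section 2.

Up to $o(1)$, the probability that a ball around a random node is a given tree is an integral of kernel entries and exponentials of expected degrees. Expanding the exponentials gives an absolutely convergent series of tree densities, and each density converges. A second moment calculation then gives convergence of the empirical frequencies of balls.

For an irreducible cut limit, the largest component $\mathcal C$ has $(\mathbb P(|T|=\infty)+o_p(1))N$ nodes [17, 18]. So membership in $\mathcal C$ is approximated by the local event of having a large component. Thus, for every bounded continuous function $f$ of a rooted graph,
$$\frac1N\sum_{x\in\mathcal C}f(\mathcal C,x)\to\mathbb E[f(T,o);|T|=\infty]\quad\text{in probability}.\tag{6.1}$$
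For bounded upper semicontinuous $f$, the corresponding upper bound holds.

The measure $\mu_x$ depends continuously on the rooted graph, since its moments are local. For a closed set $I$, let $\mathrm{at}_I(\nu)$ be the largest atom of $\nu$ in $I$. This is upper semicontinuous in $\nu$. Every orthonormal eigenbasis satisfies
$$\sum_{\lambda_i\in I}\|v_i\|_4^4\le\sum_x\mathrm{at}_I(\mu_x),\tag{6.2}$$
because $v_i(x)^2\le\mu_x(\{\lambda_i\})$ and $\sum_iv_i(x)^2=1$.

*Part 1.* Finitely supported eigenvectors have algebraic eigenvalues. So $\bar\mu^{\rm sing}$ is purely atomic on $[0,E]$, while $\bar\mu-\bar\mu^{\rm sing}$ is absolutely continuous. Given $\delta>0$, choose a finite union $I\subset[0,E]$ of closed intervals whose endpoints are not atoms, with
$$\bar\mu^{\rm sing}(I)\le\delta,\qquad\bar\mu(I)\ge(1-\tfrac12\beta(E))\,\bar\mu([0,E])-\delta.$$
There are $(\bar\mu(I)+o_p(1))N$ eigenvalues in $I$. By (6.1) and (6.2), at most $(\delta+o_p(1))N/t^4$ of their eigenvectors have $\|v\|_\infty>t$. Also $Q\le(\bar\mu([0,E])+o_p(1))N$. Taking $\delta$ small proves Part 1 and the lower bound on $Q$.

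*Part 2.* Let $\mathcal F$ be the span of the eigenvectors supported on at most $\ell_N$ nodes. Choose an eigenbasis adapted to $\mathcal F\oplus\mathcal F^\perp$.

Let $\nu_{x,R}$ be the spectral measure of the component of $\delta_x$ orthogonal to all eigenvectors supported within distance $R$ of $x$. Those eigenvectors are determined by the ball of radius $R+2$, so $\nu_{x,R}$ depends continuously on the rooted graph.

For all but $o_p(N)$ nodes $x$, the ball of radius $R$ has at most $\ell_N$ nodes. For such $x$, a basis vector in $\mathcal F^\perp$ satisfies $v_i(x)^2\le\nu_{x,R}(\{\lambda_i\})$. Hence
$$\frac1N\sum_{v_i\in\mathcal F^\perp,\ \lambda_i\le E}\|v_i\|_4^4\le\mathbb E\big[\mathrm{at}_{[0,E]}(\nu_{o,R});|T|=\infty\big]+o_p(1).$$
By Part 1 of Theorem 3.2, the expectation tends to zero as $R\to\infty$. ∎

### 6.2 Proof of Theorem 3.2

We use Lemma 4.2 and Proposition 4.5. We may assume that $T$ is infinite, so zero is not an eigenvalue. Cover $(0,E_0]$ by the windows $(\varepsilon,2\varepsilon]$ with $\varepsilon$ a power of $2$. Fix an interval $W$ inside one window, and let $\mathcal H$ be the singular spectral subspace of $L$ for $W$.

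*Part 1.* Let $v$ be a good child of $o$, and let $x\in\{o,v\}$. Proposition 4.5, Fubini's theorem and Fatou's lemma give, almost surely,
$$\liminf_{\eta\downarrow0}\int_\varepsilon^{3\varepsilon}|G_{xx}(E+i\eta)|^r\,dE<\infty.$$
By weak compactness in $L^r$, the measure $\mu_x$ is absolutely continuous on $(\varepsilon,3\varepsilon)$. This is the criterion of [12, 16].

Call an edge *silent* if every vector in $\mathcal H$ vanishes at both of its ends. By unimodularity, almost surely every edge with a good tree on one side is silent. By Lemma 4.2(c) and König's lemma, deleting the silent edges leaves only finite clusters $C$.

On $\mathcal H$, the operator $L$ agrees with the direct sum of its compressions to these clusters. That direct sum has pure point spectrum, so the invariant subspace $\mathcal H$ is spanned by eigenvectors. Such an eigenvector vanishes at the ends of all deleted edges, so its restriction to a cluster is again an eigenvector of $L$. Therefore $\mathcal H=\bigoplus_C\mathcal H_C$, with $\mathcal H_C$ supported on $C$.

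*Part 2.* Almost surely, for every $\ell$ there is a good node whose $\ell$ nearest ancestors have degree two. Indeed, by the exploration in Section 6.3, the subtrees at the $2^k$ or more exits of the $k$-block begin in this way conditionally independently, with probability bounded below.

The eigenvalue equation forces every vector of $\mathcal H$ to vanish along such a path. Truncated sine waves on these paths give a Weyl sequence orthogonal to $\mathcal H$ at every interior point of $W$.

*Part 3.* For a finite planted tree $S$, let $n_S(W)$ count the eigenvalues in $W$ of $L$ compressed to $S$. Put $m(W)=\mathbb E[n_T(W);|T|<\infty]$, with $T$ planted. This is finite because finite trees have exponential tails (Section 6.3).

Let $\varphi\ne0$ be a finitely supported eigenvector of the infinite tree. Among the edges $(y,x)$ with $\varphi(y)=0\ne\varphi(x)$, choose one whose side $S$ containing $x$ has the fewest support points.

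This side is finite. Otherwise it contains an edge, directed away from $y$, that leads from a support point to a zero $y'$. The equation at $y'$ forces a further neighbor of $y'$ to be in the support, contradicting minimality.

Thus $S$ is a dangling set, and the eigenvalue of $\varphi$ is an eigenvalue of the compression to $S$. If $\varphi\in\mathcal H_C$, the attaching edge of $S$ is not silent and lies in $C$. So on each eigenspace of $\mathcal H_C$, evaluation at the top nodes of such sets is injective. This gives
$$\sum_{x\in C}\mu_x^{\rm sing}(W)=\dim\mathcal H_C\le\sum_{S\text{ attached by an edge of }C}n_S(W).$$
The other side of each of these edges is infinite and not good. Mass transport, the Mecke formula and Lemma 4.2(b) yield $\bar\mu^{\rm sing}(W)\le2bC_0^{-10n}m(W)$. Summing over the windows,
$$\bar\mu^{\rm sing}([0,E])\le2b\,e^{-20\log^2E}\,m([0,E]).\tag{6.3}$$

For a lower bound on $\bar\mu$, take the dangling sets attached at nodes that have at least two infinite branches. These sets are disjoint and mutually nonadjacent. Let $P$ project onto the span of the eigenvectors of their compressions with eigenvalue at most $E$. The range of $P$ meets the range of $\mathbf 1_{(E,2]}(L)$ only in zero.

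The map $P\mapsto\mathbb E[P_{oo};|T|=\infty]$ is a finite trace on invariant operators [2, Section 5]. The traces of two projections whose ranges meet trivially sum to at most the trace of the identity. With mass transport and the Mecke formula, this gives
$$\bar\mu([0,E])\ge\mathbb E[P_{oo};|T|=\infty]\ge c(b)\,m([0,E]).$$
Together with (6.3), this proves the ratio bound when $E_0$ is small.

Finally, a planted path on $g$ nodes has an eigenvalue at most $(2g-1)^{-1}$, by the test vector $D^{1/2}\mathbf 1$ used in [19]. The tree $T$ is such a path with probability at least $e^{-bg}$. So $m([0,E])$ is bounded below in terms of $b$ and $E$. ∎

### 6.3 Proof of Lemma 4.2

Every offspring number dominates a Poisson variable of mean $1+1/b$. So, uniformly in the type $x$ of the root, the survival probability $\rho(x)$ is bounded below, and
$$\mathbb P_x(|T|=k)\le\mathbb P\big(\mathrm{Poi}((1+1/b)k)<k\big)\le e^{-ck}.$$

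Explore the backbone from the top. At each node reveal its type, its finite subtrees, and its number of backbone children. A backbone child of a node of type $x$ has type density proportional to $\kappa(x,y)\rho(y)$. Hence the unexplored subtrees are conditionally independent, and each has a law with density in $[b^{-2},b^2]$ relative to $\mathbb P_\infty$.

Each backbone node is a fork with probability bounded below. It follows that a segment with $k$ children and volume $\sigma$ satisfies
$$\mathbb E[2^ke^{c\sigma}\mid\text{earlier segments}]\le C\tag{6.4}$$
for suitable $c,C>0$ depending only on $b$.

*(a)* Let $Z$ count the backbone nodes and exits of the block. By (6.4), we can choose $C_0$ with $b^4\,\mathbb EZ^2\le C_0^n$. Both claims are now union bounds.

*(b)* We count connected sets as in [9]. A connected set of $m$ segments containing the top one is specified by a plane tree, with at most $4^m$ choices, and a subset of the children of each segment. By (6.4), the expected sum of $e^{c\,\mathrm{vol}}$ over these sets is at most $(4C)^m$. The block therefore fails to be nice with probability at most
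$$\sum_{m\ge1}(4C)^me^{-cK(m+n)}\le C_0^{-10n},$$
once $K$ is large.

For goodness we use a recursion of the kind in [7]. The failure probabilities at successive stages satisfy $q_0=0$ and $q_{k+1}\le C_0^{-10n}+C_0^nq_k^2$. So $q_k\le2C_0^{-10n}$ for all $k$.

*(c)* A path from $o$ with no good node gives a chain $o=u_0,u_1,\dots$ in which each $u_{i+1}$ is an exit of the block of $u_i$. For each $i$, that block is not nice or has an exit other than $u_{i+1}$ that is not good.

By conditional independence, the expected number of chains of length $k$ with the latter property is at most
$$\Big(b^2\,\mathbb E[Z;\text{not nice}]+2C_0^{-10n}b^4\,\mathbb EZ^2\Big)^k.$$
By Cauchy–Schwarz, this tends to zero. Apply this to every subtree.

*(d)* Each fork $f$ strictly between $x$ and $y$, except possibly the highest, has a backbone child off the path. Let $R_f$ be the effective resistance from $f$ to the bottom forks through that child. From $f$, the walk reaches the next node of the path before being stopped with probability at most $R_f/(1+R_f)$.

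Apply Thomson's principle [14] to the flow that splits equally at forks. It gives $R_f\le\sum_{j\ge0}2^{-j}\,\mathbb E\sigma_{f,j}$, where $\sigma_{f,0},\sigma_{f,1},\dots$ are the volumes along a randomly chosen line starting at that child.

For fixed $j$, the chosen segments are distinct. They lie in a connected set of at most $2n(j+2)$ segments containing the top one. By niceness,
$$\sum_fR_f\le Kn\sum_{j\ge0}2^{-j}(2j+5)=14Kn.$$
There are at least $n/4$ such forks, so at least $n/8$ have $R_f\le112K$. The strong Markov property finishes the proof. ∎

### 6.4 Proof of Proposition 4.3

We construct solutions that shrink across the block and vanish at $X$, and then apply Green's identity. In this subsection, implied constants are absolute.

**Solving forward.** For a function $h$ on the block, define $\mathcal Rh$ on the block, its exits and $o^-$ by three requirements:

- it vanishes at $o^-$ and $o$;
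- it has equal gradients at the backbone children of each fork;
- $(A-D)\mathcal Rh=Dh$ on the block.

Off the backbone, $\nabla\mathcal Rh(v)=-\sum_{u\in T_v}d_uh(u)$. If a backbone node $v$ has $k$ backbone children, each such child $v'$ satisfies
$$k\,\nabla\mathcal Rh(v')=\nabla\mathcal Rh(v)+\sum_ud_uh(u),$$
where $u$ runs over $v$ and the finite trees hanging from it. Consequently
$$|\nabla\mathcal Rh|\le V\|h\|_\infty,\qquad|\mathcal Rh|\le V^2\|h\|_\infty.\tag{6.5}$$
If $h\ge0$, then on the backbone $\mathcal Rh\ge0$ and $\nabla\mathcal Rh(v')\ge h(v)$.

If $h$ is harmonic on the block, then $\phi=(1+z\mathcal R)^{-1}h$ solves $H\phi=0$ there. It agrees with $h$ at $o^-$ and $o$, and
$$\phi=h-(\operatorname{Re}z)\,\mathcal Rh+O(\varepsilon^2V^4\|h\|_\infty).\tag{6.6}$$

**The dual norm.** Write the *data* $(\phi(v^-),\nabla\phi(v))$ as $\alpha_1(1,0)+\alpha_2(1,-\theta)$, and put $\|\phi\|_v=|\alpha_1|+|\alpha_2|$. Changing the data by $\delta$ changes this norm by $O(\delta/\theta)$. The Wronskian
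$$\mathcal W_v=\phi(v^-)\nabla\psi(v)-\nabla\phi(v)\psi(v^-)$$
satisfies $|\mathcal W_v|\le\|\phi\|_vF_v(\psi)$.

**A shrinking solution.** Fix $\vartheta\in\{0,\theta\}$. *Mark* the ancestors of $X$ in generation $n/2$, together with everything below them. Let $R\le V$ be the effective resistance from $o^-$ to the bottom forks.

Let $h$ be harmonic with value $1$ at $o^-$, value $1-\vartheta R$ at unmarked bottom forks, and value $0$ at marked ones. Extend it harmonically to the exits by splitting gradients equally. Then $0\le h\le1$ on the block.

Since $e^{-c_1n}\le\varepsilon^3$, Lemma 4.2(d), applied to the forks of generation $n/2$, gives two facts.

- The data of $h$ at $o$ are $(1,-\vartheta)+O(\varepsilon^3)$.
- On the backbone of the last seven generations and at the exits, $h$ is within $O(\varepsilon^3)$ of $0$ in the marked part, and of $1-\vartheta R$ in the unmarked part.

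Put $\phi=(1+z\mathcal R)^{-1}h$. At an unmarked exit $u$, we have $1/2\le\mathcal Rh(u^-)\le V^2$ and $0\le\nabla\mathcal Rh(u)\le V$. By (6.6), the data of $\phi$ at $u$ are $(\alpha,-\xi)+O(\varepsilon^2V^4)$, where
$$\tfrac12\le\alpha\le1-\tfrac\varepsilon2,\qquad0\le\xi\le\tfrac\theta2.$$
The vector $(\alpha,-\xi)$ has nonnegative coordinates $\alpha_1,\alpha_2$, so its norm is $\alpha$. Since $V=O(K\log^2\varepsilon)$, for small $\varepsilon$ we obtain
$$\|\phi\|_u\le1-\varepsilon/3.\tag{6.7}$$
In the marked part of the last seven generations and at the marked exits, $\phi=O(\varepsilon V^2)$.

**Removing $X$.** Given two backbone children $v,v'$ of a fork, take the harmonic function that vanishes outside $T_v\cup T_{v'}$, has gradients $1$ at $v$ and $-1$ at $v'$, and splits gradients equally below. Applying $(1+z\mathcal R)^{-1}$ gives a solution, which we call a *dipole*. It vanishes outside $T_v\cup T_{v'}$, is bounded by $2V$, and equals $1$ at $v$. At the fork ending the segment of $v$, its modulus is at least $1/2$.

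Regard the exits as starting generation $n+1$. The number of distinct ancestors of $X$ can drop at most twice. So for some $g\in\{n+1,n-1,n-3\}$, distinct ancestors in generation $g$ have distinct ancestors in generation $g-2$.

For each of these generation-$g$ segments, with first node $x$, make three changes.

1. Add a multiple of a dipole at the generation-$(g-2)$ fork above $x$, so that $\phi(x^-)=0$.
2. Add a multiple of a dipole at $x^-$, so that $\phi(x)=0$.
3. Replace $\phi$ by zero on $T_x$.

The changes for different $x$ have disjoint supports in the marked part, and their size is $O(\varepsilon V^4)$. The result still solves $H\phi=0$ on the block. It has zero data on $X$, satisfies $|\phi|\le2$, and satisfies (6.7) at every exit.

**Conclusion.** Green's identity reads
$$\mathcal W_o=\sum_{u\notin X}\mathcal W_u+\sum_{v\in\text{block}}\phi(v)H\psi(v).$$
Taking the maximum over the two values of $\vartheta$ gives
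$$(1-O(\varepsilon^{5/2}))F_o(\psi)\le(1-\varepsilon/3)\sum_{u\notin X}F_u(\psi)+2\sum_v|H\psi(v)|,$$
which implies the proposition. ∎

### 6.5 Proof of Proposition 4.4

Let $a$ be at distance $\ell$ from $o$. Plant $T$, and graft an independent copy of $T$ with root $v$ onto $a$. Let $\psi$ be the decaying solution of the new tree with $\psi(a)=1$, and put $w=w_v$.

In terms of the Green function of the original tree, $\psi=\alpha G_{\cdot o}+\alpha'G_{\cdot a}$ on $T$, where
$$\alpha=\psi(o^-)-(1-z)\psi(o),\qquad\alpha'=w-(1-z).$$
Evaluating at $a$ gives $|\alpha|\le(1+|w|)(1+|G_{aa}|)/|G_{oa}|$. Evaluating at $o$ then shows that both $|\psi(o)|$ and $|\psi(o^-)|$ are at most
$$(1+|w|)\,\frac{(1+|G_{aa}|)(1+|G_{oo}|)+|G_{oa}|^2}{|G_{oa}|}\le\frac{1+|w|}{\sqrt{\mathcal T(o,a)}}.$$
Hence
$$\frac{|\psi|_v^2\,Y_v}{|\psi|_o^2}=\frac{\operatorname{Im}w}{|\psi|_o^2}\ge\frac14\,Y_v\,\mathcal T(o,a).$$
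Apply (2.2) to all nodes at distance $\ell+1$ from $o$, take expectations, and use the Mecke formula. This yields
$$\mathbb EY_o\ge\frac1{4b}\,\mathbb EY_o\cdot\mathbb E\sum_a\mathcal T(o,a).$$
Since $0<\mathbb EY_o\le1/2$, we may divide by it. ∎

### 6.6 Proof of Proposition 4.5

We first record a maximum principle. Consider any block whose lines have volume at most $V'=2Kn^2$. Let $(X_t)$ be simple random walk, and let $\tau$ be its hitting time of $o^-$ and the bottom forks.

The process $\mathcal R1(X_t)-t$ is a martingale up to time $\tau$. So (6.5), with $V'$ in place of $V$, gives $\mathbb E_y\tau\le2V'^2$. The Markov property then gives $\mathbb E_y\tau^k\le k!(2V'^2)^k$. Since $\varepsilon V'^2$ is small, every solution of $H\psi=0$ on the block satisfies
$$\psi(y)=\mathbb E_y\big[(1-z)^{-\tau}\psi(X_\tau)\big],\qquad\mathbb E_y|1-z|^{-2\tau}\le2.\tag{6.8}$$

The first lemma provides the initial scale for an induction. Its use of a quantile of the imaginary part follows an idea of [1].

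**Lemma 6.1.** There is $c=c(b)>0$ such that $\mathbb P_\infty(|w_o|>3)\le e^{-cn^2}$.

*Proof.* Put $m=n^2$ and $\delta=C_0^{-2m}$. Choose $y_*>0$ with
$$\mathbb P_\infty(Y_o<y_*)\le\delta\le\mathbb P_\infty(Y_o\le y_*),$$
and put $y^*=e^{c_1m/2}y_*$. Let $\mathcal E$ be the event that the $m$-block is nice and at most one of its exits has $Y<y_*$. By Lemma 4.2, $\mathbb P_\infty(\mathcal E^c)\le\delta/2$.

Work on $\mathcal E$, and let $\psi$ be the decaying solution with $|\psi|_o=1$. Every bottom fork $f$ has a child with $Y\ge y_*$, so (2.2) gives $\sum_f|\psi(f)|^2\le Y_o/y_*$.

Put $h_z(y)=\mathbb E_y[(1-z)^{-\tau};X_\tau=o^-]$. For backbone nodes $y$ in the first $m/2$ generations, (6.8), Cauchy–Schwarz and Lemma 4.2(d) give
$$|\psi(y)-\psi(o^-)h_z(y)|\le\big(2e^{-c_1m}Y_o/y_*\big)^{1/2}.\tag{6.9}$$
If $Y_o\le y^*$, the right side is at most $2e^{-c_1m/4}$. Taking $y=o$ and using $|h_z|\le\sqrt2$, we get $|\psi(o^-)|\ge1/2$ and $|w_o|\le3$. It remains to bound $q=\mathbb P_\infty(Y_o>y^*)$.

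From the fork ending a segment of volume $\sigma$, the walk leaves the segment at the top before visiting a backbone child of the fork with probability at least $\sigma^{-2}$. Let $k=\lfloor c_2m\rfloor$, with $c_2=c_2(b)$ small. By the inequality of arithmetic and geometric means, every fork $y$ of generation $k$ satisfies
$$\mathbb P_y(X_\tau=o^-)\ge(2Km/k)^{-2k}\ge e^{-c_1m/8}.$$
For real $z\in[\varepsilon,3\varepsilon]$, the number $h_z(y)$ is at least this probability. There are finitely many nice $m$-blocks, so $|h_z(y)|\ge\frac12e^{-c_1m/8}$ if $\eta_0$ is small.

On $\mathcal E\cap\{Y_o\le y_*\}$, inequality (6.9) therefore gives $|\psi(y)|\ge e^{-c_1m/4}$ at all these forks. By (2.2), every exit of the $k$-block then has $Y\le y^*$. There are at least $2^k$ such exits, and their subtrees are conditionally independent. Hence
$$\delta/2\le(1-q/b^2)^{2^k}.$$
So $q\le b^22^{-k}\log(2/\delta)$, and $\mathbb P_\infty(|w_o|>3)\le q+\delta$. ∎

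From here on, constants may depend on $b$ and $\varepsilon$. They do not depend on $z$, or on the parameters $B,M\ge3$. Further dependence is shown by subscripts.

**Clear nodes.** Call an infinite planted tree **clear** if three conditions hold: its $n$-block is nice, $|w|\le B$ at every backbone node of the block, and at most two exits are not clear.

Call a clear tree *$0$-clear*. Call a tree *$(j+1)$-clear* if its block is nice and at most two exits are not $j$-clear. Put
$$p(B)=\mathbb P_\infty(\text{good, and }|w|>B\text{ at some backbone node of the block}).$$
Lemmas 4.2(a) and 6.1 give $p(B)\le C_0^ne^{-cn^2}\le\frac14C_0^{-2n}$.

Among any three exits of a good tree, two are good. So the probabilities of being good but failing successive stages of clearness satisfy $q_0=0$ and $q_{k+1}\le p(B)+C_0^nq_k^2$. They stay below $2p(B)$. The same reasoning, applied to $j$-clearness, gives
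$$C_0^n\,\mathbb P_\infty(\text{good but not }j\text{-clear})\le(2C_0^np(B))^{2^j}\le p(B)^{2^{j-1}}.\tag{6.10}$$

**Successors.** Let $Z_*$ be the largest number of exits of a nice block, and define $\gamma$ by $e^{3\gamma}=1+\varepsilon/8$. Let $u$ be clear, with decaying solution $\psi$. A *successor* of $u$ is a clear exit $u'$ of its block with $F_{u'}(\psi)\ge\varepsilon F_u(\psi)/(8Z_*)$. Proposition 4.3 gives
$$\sum_{\text{successors }u'}F_{u'}(\psi)\ge e^{3\gamma}F_u(\psi).\tag{6.11}$$
Since $X$ may contain three exits, this remains true when any one successor is omitted. So there are at least two successors.

By (4.1) and $|w_{u'}|\le B$, a successor satisfies $|\psi(u'^-)/\psi(u^-)|\ge c/B$. This ratio is a product of at most $V$ factors $w$, each of modulus at most $B$. The same argument applies starting from $u'$. Therefore
$$B^{-C}\le|w|\le B\quad\text{along the path from }u\text{ to }u',\text{ including both ends}.\tag{6.12}$$

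Define $s>1$ by
$$3\gamma=2\gamma/s+(1-1/s)\log(2Z_*).$$
For an iterated successor $a$ of $u$, let $|a|$ be the number of successor steps from $u$ to $a$.

**Lemma 6.2.** Let $u\ne o$ be clear, normalize $\psi(u)=1$, and suppose $|G_{uu}|\le M$. There is a set $\Pi$ of iterated successors of $u$ such that every $a\in\Pi$ satisfies
$$|G_{aa}|\le B^C,\qquad B^{-C}e^{-\gamma|a|}\le M|\psi(a)|^2\le1,$$
and
$$\sum_{a\in\Pi}e^{-2\gamma|a|}\ge B^{-C}M^{s/2}.$$

*Proof.* Let $a'$ be a successor of $a$, and put $\omega=\psi(a')/\psi(a)$. By (2.1) and (6.12), there is $J=B^C$ such that
$$G_{a'a'}=\omega^2G_{aa}+\zeta,\qquad J^{-1}\le|\omega|\le J,\qquad1+|\zeta|\le J.$$
Put $J'=J^3/\gamma$. Follow all chains of successors from $u$, stopping at the first node with $|G_{aa}|\le J'$ and $M|\psi(a)|^2\le1$. Let $\Pi$ be the set of stopping nodes.

Consider
$$\Phi(a)=\frac{\max(1,|G_{aa}|)}{M|\psi(a)|^2},$$
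so that $\Phi(u)\le1$. Suppose a chain reaches $a$ and does not stop there.

- If $|G_{aa}|\le J'$, then $M|\psi(a)|^2>1$, so $\Phi(a')\le J'+J^3\le2J'$.
- If $|G_{aa}|>J'$, then $\Phi(a')\le(1+J^3/J')\Phi(a)\le e^\gamma\Phi(a)$.

Hence every node reached satisfies
$$M|\psi(a)|^2\ge\Phi(a)^{-1}\ge e^{-\gamma|a|}/(2J').\tag{6.13}$$

Iterate (6.11), and use $F_u(\psi)\ge\theta/5$ and $F_a(\psi)\le B^C|\psi(a)|$. For every $k$,
$$B^{-C}\le\sum_{a\in\Pi}e^{-3\gamma|a|}|\psi(a)|+e^{-3\gamma k}\sum_{a\text{ reached},\ |a|=k}|\psi(a)|.$$
By (6.13), the last term is at most $(2J'M)^{1/2}e^{-5\gamma k/2}\|\psi\|_2^2$, which tends to zero. Since $|\psi|\le M^{-1/2}$ on $\Pi$, Hölder's inequality gives
$$B^{-C}M^{1/2}\le\sum_{a\in\Pi}e^{-3\gamma|a|}\le\Big(\sum_{a\in\Pi}e^{-2\gamma|a|}\Big)^{1/s}\Big(\sum_{a\in\Pi}(2Z_*)^{-|a|}\Big)^{1-1/s}.$$
The last sum is at most $2$. ∎

Let $\mathcal N_\Delta$ be the set of nodes joined to $o$ by a path of length at most $\Delta$ on which all degrees are at most $\Delta$.

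**Lemma 6.3.** Consider the event that there are $j$-clear nodes $v_1,v_2\in\mathcal N_\Delta\setminus\{o\}$, equal or incomparable, and nodes $x_i\in\{v_i,v_i^-\}$ with $|G_{x_1x_2}|\ge M/6$. Its probability is at most
$$C_{j,\Delta}\,B^{C_1}M^{-s},$$
where $C_1\ge1$ does not depend on $j$ or $\Delta$.

*Proof.* Define
$$\Theta(x)=\sum\mathcal T(a,a')\,e^{-\gamma\,\mathrm{dist}(a,a')/V},$$
summed over ordered pairs $a\ne a'$ whose connecting path contains $x$. By mass transport and Proposition 4.4,
$$\mathbb E\Theta(o)\le4b\sum_{\ell\ge1}(\ell+1)e^{-\gamma\ell/V}\le C.$$
A second use of mass transport gives, for every $\Delta'$,
$$\mathbb E\sum_{x\in\mathcal N_{\Delta'}}\Theta(x)\le C_{\Delta'}.\tag{6.14}$$

Let $u,u'$ be incomparable clear nodes, and let $M'\ge3$ bound $|G_{uu}|$, $|G_{u'u'}|$ and $|G_{uu'}|$. Apply Lemma 6.2 to both nodes with $M'$, obtaining $\psi,\Pi$ and $\psi',\Pi'$. For $a\in\Pi$ and $a'\in\Pi'$, (2.1) gives $G_{aa'}=\psi(a)\psi'(a')G_{uu'}$. So $|G_{aa'}|\le1$, and
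$$\mathcal T(a,a')\ge B^{-C}(|G_{uu'}|/M')^2e^{-\gamma(|a|+|a'|)}.$$
Each successor step has length at most $V$. Summing over $a$ and $a'$ gives
$$\Theta(u)\ge B^{-C}e^{-\gamma\,\mathrm{dist}(u,u')/V}\,(|G_{uu'}|/M')^2\,M'^{\,s}.\tag{6.15}$$

Now suppose that the event occurs. We may assume $M\ge C_jB^C$ for large constants, since otherwise the claimed bound is trivial.

Apply Proposition 4.3 through $j$ layers of blocks below $v_i$. This gives a set $U_i$ of at most $Z_*^j$ pairwise incomparable clear nodes such that, for every $y$,
$$F_{v_i}(G_{\cdot y})\le\sum_{u\in U_i}F_u(G_{\cdot y})+3.$$
If $v_1=v_2$, then $U_1=U_2$. Use this inequality and (4.1) in each variable of $G$ in turn. We find $u\in U_1$, $u'\in U_2$, $x\in\{u,u^-\}$ and $x'\in\{u',u'^-\}$ with $|G_{xx'}|\ge c_jM$. By (2.1) and (6.12),
$$M_1:=\max\{|G_{uu}|,|G_{u'u'}|,|G_{uu'}|\}\ge c_jB^{-C}M.$$

If $u\ne u'$ and $M_1=|G_{uu'}|$, apply (6.15) with $M'=M_1$.

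Otherwise we may assume $M_1=|G_{uu}|$. Take two successors $a_1,a_2$ of $u$, with last common ancestor $f$. By (2.1) and (6.12), $|G_{ff}|\ge B^{-C}M_1$, and hence $|G_{a_1a_2}|\ge B^{-C}M_1$. The same identities bound $|G_{a_1a_1}|$, $|G_{a_2a_2}|$ and $|G_{a_1a_2}|$ by $B^CM_1$. Apply (6.15) to $a_1,a_2$ with $M'=B^CM_1$.

In both cases, some node of $\mathcal N_{\Delta+(j+1)V}$ has $\Theta\ge c_{j,\Delta}B^{-C}M^s$. Markov's inequality and (6.14) finish the proof. ∎

Lemma 6.3 assumes that certain values of $w$ are bounded. The next lemma uses it to show that this assumption rarely fails.

**Lemma 6.4.** There is $\alpha>0$, independent of $z$, such that $p(M)\le M^{-\alpha}$ for all $M\ge3$.

*Proof.* Say that an infinite planted tree has property $\mathcal P$ if its root has $|w|>M$ and, for some $i\le n$, its $i$-block has all line volumes at most $V$ and at most one exit that is not good. Put $q=\mathbb P_\infty(\mathcal P)$. Every node witnessing the event that defines $p(M)$ has property $\mathcal P$. So $p(M)\le C_0^nq$.

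With probability at least $cq^2$, the root of the unplanted $T$ has exactly two children $y_1,y_2$, and both have property $\mathcal P$. Then
$$|G_{y_1y_2}|=\left|\frac{w_{y_1}w_{y_2}}{2(1-z)-w_{y_1}-w_{y_2}}\right|\ge\frac M3.$$

Apply (6.8) to the decaying solution on the block of $y_i$ given by $\mathcal P$. Since $|w_{y_i}|>3$, some bottom fork $f_i$ has $|\psi(f_i)|\ge|\psi(y_i)|/\sqrt2$. Thus $|G_{f_1f_2}|\ge M/6$.

Each $f_i$ has a good child $v_i\in\mathcal N_{V+1}$. Either both children are $j$-clear, and Lemma 6.3 applies, or one is good but not $j$-clear. By Lemma 4.2(a) and (6.10),
$$cq^2\le C_jB^{C_1}M^{-s}+b\,p(B)^{2^{j-1}}.$$
Therefore
$$p(M)\le C_jB^{C_1}M^{-1/2}+Cp(B)^{2^{j-2}},$$
where the last constant does not depend on $j$.

Fix an integer $k\ge4C_1$ and take $B=M^{1/k}$. Since $p\le1/2$, we can fix $j$ so that the last term is at most $\frac12p(B)^k$. Then there is $M_0\ge3^k$ such that
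$$p(M)\le\tfrac12M^{-1/8}+\tfrac12p(M^{1/k})^k\qquad(M\ge M_0).$$
Choose $0<\alpha\le1/8$ with $M_0^{-\alpha}\ge1/2$. The claim holds for $3\le M\le M_0$. The last display extends it inductively to $M\le M_0^{k^i}$ for every $i$. ∎

We can now prove Proposition 4.5. Let $\Xi$ be the maximum of $|G_{oo}|$ and $|G_{vv}|$ over the good children $v$ of $o$. Set $\Xi=0$ if there is no such child or if $d_o>\Delta$.

Apply Lemma 6.3 with $v_1=v_2=v$ and with $\max(\Delta,V)$ in place of $\Delta$. Together with (6.10) and Lemma 6.4, this gives
$$\mathbb P(\Xi>M)\le C_{j,\Delta}B^{C_1}M^{-s}+b\,B^{-\alpha2^{j-1}}.$$
For large $M$, take $B=M^{(s-1)/(2C_1)}$, and fix $j$ large. Then
$$\mathbb P(\Xi>M)\le C_\Delta M^{-(1+s)/2},$$
uniformly in $z$. The proposition follows with $r=(3+s)/4>1$. ∎
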